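# Phase Transitions and Optimal Error Rates of Nuclear Norm Minimization IRLS on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) methods minimize the nuclear norm by driving a smoothing parameter to zero. On noisy measurements the adaptive smoothing parameter stalls, and the accuracy of the resulting interpolator has not been determined. This paper determines it for $m$ Gaussian measurements of a rank-$r$ matrix, and shows that it undergoes a phase transition when the smoothing update of Kümmerle, Masak and Stöger is multiplied by a constant $\kappa$. For $d\times d$ matrices, noise level $\nu$ and $r^{5/7}d^{9/7}\ll m\ll d^2$, the thresholds are $3\pi/4$ and $4$. If $\kappa<3\pi/4$, which includes the published algorithm, every initialization leads to a squared error of order $\nu^2(m/d^2)^{2/5}$. If $\kappa>4$, IRLS converges linearly from every initialization to a squared error of order $\nu^2(m/d^2+rd/m)$. This order is optimal among interpolators, is polynomially smaller than the error of nuclear norm minimization itself, and is reached without knowledge of $\nu$. Between the thresholds both outcomes occur. We also treat rectangular matrices and two other common smoothing updates.

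## 1 Introduction

Overparameterized models are often trained until they fit noisy data exactly. Whether this is harmful depends on which of the many exact fits the algorithm selects (Bartlett et al., 2020; Muthukumar et al., 2020). In low-rank recovery, one observes $y=\mathcal A(X_\star)+e\in\mathbb R^m$ for a matrix $X_\star\in\mathbb R^{d\times D}$ of rank at most $r$, where $d\le D$. The standard selection is

$$\min_X\|X\|_*\quad\text{subject to}\quad\mathcal A(X)=y.\tag{1}$$

IRLS approaches (1) through weighted least squares problems that majorize the smoothed nuclear norm

$$\mathcal J_\varepsilon(X)=\sum_{i=1}^d j_\varepsilon(\sigma_i(X)),\qquad j_\varepsilon(\sigma)=\begin{cases}\sigma,&\sigma>\varepsilon,\\ \frac{\sigma^2}{2\varepsilon}+\frac\varepsilon2,&\sigma\le\varepsilon.\end{cases}$$

Kümmerle, Masak and Stöger (2026) recently proved global and local linear rates for such a method, `MatrixIRLS`, in the noiseless case. Their analysis couples $\varepsilon$ to the tail $\beta_r(X)=\sum_{i>r}\sigma_i(X)$ through the update

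$$\varepsilon_k=\min\Big(\varepsilon_{k-1},\ \kappa\,\frac{\beta_r(X^{(k)})}{d}\Big)\tag{2}$$

with $\kappa=1$.

When the data are noisy, typically no matrix of rank $r$ fits them. The iterates still interpolate, but $\varepsilon_k$ stalls at a positive value that the algorithm chooses by itself. This raises a question: *what does IRLS return in that case, and is it better or worse than the solution of* (1)?

We show that it can be far better, and that the constant $\kappa$ decides by how much. Our contributions, stated here for square matrices, are as follows.

- **A Larger Smoothing Constant Makes IRLS Rate-Optimal.** For $\kappa>4$, Theorem 1 gives global linear convergence to an error that no interpolator can improve in order. For harmonic-mean weights, the local rate is dimension-free.
- **Exact Error Along the Smoothing Path.** Theorem 2 gives the error of the minimizers of $\mathcal J_\varepsilon$, including its leading constant, for all $\varepsilon$ below a critical level.
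- **Two Sharp Thresholds.** By Theorem 3, optimality from *some* initialization sets in at $\kappa=3\pi/4$, and optimality from *every* initialization at $\kappa=4$. Theorem 4 shows that the second threshold is $2$ for the Frobenius-tail update and $16/(3\pi)$ for the update based on $\sigma_{r+1}$.

**Table 1.** Results for $d=D$, $\nu^2=\|e\|_2^2/m$ and $r^{5/7}d^{9/7}\ll m\ll d^2$. The rank envelope is the number of singular values above the smoothing parameter.

| Method | Squared Frobenius error $/\,\nu^2$ | Rank envelope of the limit |
|---|---|---|
| Any interpolator | $\ge(1-o(1))\,m/d^2$ | |
| Nuclear norm minimization (1) | $\approx0.44\,(m/d^2)^{2/5}$ | $\gtrsim d\,(m/d^2)^{3/5}$ |
| IRLS, $\kappa=1$ | between $0.26$ and $0.30$ times $(m/d^2)^{2/5}$ | $\gtrsim d\,(m/d^2)^{3/5}$ |
| **IRLS, $\kappa>4$** | $(1+o(1))\,m/d^2+O(rd/m)$ | $O(r)$ |

**Outline.** Section 2 reviews related work, and Section 3 describes the algorithm. Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs of the main results, and Appendix B those of two standard lemmas.

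**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and set $\mathcal J_0=\|\cdot\|_*$. A matrix is *feasible* if $\mathcal A(X)=y$, and minimizers of $\mathcal J_\varepsilon$ are always taken over feasible matrices. The pseudoinverse of $\mathcal A$ is $\mathcal A^\dagger$, and $P=\mathcal A^\dagger\mathcal A$ is the orthogonal projection onto $\operatorname{ran}\mathcal A^*$. The operator $\mathcal S_\varepsilon$ replaces each singular value $\sigma$ by $(\sigma-\varepsilon)_+$.

## 2 Related Work

**Low-Rank IRLS.** One-sided weights were introduced by Fornasier et al. (2011) and Mohan and Fazel (2012), and harmonic-mean weights by Kümmerle and Sigl (2018). We use the majorization theorem of Kümmerle et al. (2026). We also adopt two of their proof ideas: testing the quadratic model along a segment to a reference point, which goes back to Kümmerle et al. (2021), and a block splitting for the local rate. Their guarantee for approximately low-rank matrices applies to noisy data with ground truth $X_\star+\mathcal A^\dagger e$, but it yields only a squared error of $O(\nu^2)$.

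Lai et al. (2013) and Cai and Li (2017) handle noise by relaxing the constraint, which introduces a tuning parameter. Constant factors in the smoothing update appear in Fornasier et al. (2011) and Aravkin et al. (2019), where they serve to make $\varepsilon$ smaller. We know of no earlier result relating such a factor to the order of the statistical error.

**Minimum-Norm Interpolation.** Chinot et al. (2022) bound the squared error of (1) by $O(\nu^2)$ for arbitrary noise. For independent noise, Zhou et al. (2023) prove a bound containing the term $\nu^2\sqrt{d/D}$, and leave open whether consistency requires $d/D\to0$. The endpoint $\varepsilon=0$ of Theorem 2 shows that it does not. Wang et al. (2022) found the sharp logarithmic rate of minimum $\ell_1$-norm interpolation. Our use of Gaussian comparison inequalities follows their approach and that of Koehler et al. (2021). A related spectral-edge calculation produces an exponent $2/5$ for vector spin glasses (Aspelmeier and Moore, 2004).

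**Interpolators with Faster Rates.** Muthukumar et al. (2020) identified the ideal interpolator that serves as our benchmark. For sparse vectors, they approach it in two steps, by fitting the residual of a regularized estimator with least squares. Donhauser et al. (2022) obtain fast rates from $\ell_p$-norms with $p>1$, and Zhou and Ge (2023) from a suitably parameterized gradient descent. We show that IRLS produces an interpolator of the two-step type by itself, and we determine when its self-selected regularization is strong enough.

## 3 The `MatrixIRLS` Algorithm with a Scaled Smoothing Update

### 3.1 Weight Operators and Basic Properties

Let $X=U\operatorname{diag}(\sigma)V^\top$ be a full singular value decomposition, and put $\lambda_i=\max(\sigma_i,\varepsilon)$, where $\sigma_i=0$ for $i>d$. The weight operator is

$$W_{X,\varepsilon}(Z)=U\big[\Omega\circ(U^\top ZV)\big]V^\top .$$

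The *harmonic-mean* choice is $\Omega_{ij}=2/(\lambda_i+\lambda_j)$. Following Kümmerle et al. (2026), we call the weights *admissible* if $\Omega_{ij}$ is $1/\lambda_i$, or $1/\lambda_j$, or the power mean of these two numbers of some order $q\ge-1$.

> **Algorithm 1.** *Input:* $\mathcal A$, $y$, $r$, a constant $\kappa>0$ and a positive definite operator $W^{(0)}$ (default: the identity). Set $\varepsilon_{-1}=\infty$. For $k=0,1,\dots$:
> 1. Let $X^{(k)}$ minimize $\langle Z,W^{(k)}(Z)\rangle$ subject to $\mathcal A(Z)=y$.
> 2. Define $\varepsilon_k$ by (2), and stop if $\varepsilon_k=0$.
> 3. Set $W^{(k+1)}=W_{X^{(k)},\varepsilon_k}$.

If $y\ne0$, any feasible matrix can occur as $X^{(0)}$: choose an inner product in which it is orthogonal to $\ker\mathcal A$.

Admissible weights satisfy $0\prec W_{X,\varepsilon}\preceq\varepsilon^{-1}\mathrm{Id}$ and $W_{X,\varepsilon}(X)=\nabla\mathcal J_\varepsilon(X)$. Their quadratic models majorize $\mathcal J_\varepsilon$ (Kümmerle et al., 2026, Theorem 1, Lemma 1 and Appendix B). Hence, for all $\Delta\in\ker\mathcal A$,

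$$\mathcal J_{\varepsilon_k}(X^{(k+1)})\le\mathcal J_{\varepsilon_k}(X^{(k)})-\langle\nabla\mathcal J_{\varepsilon_k}(X^{(k)}),\Delta\rangle+\tfrac12\langle\Delta,W^{(k+1)}(\Delta)\rangle .\tag{3}$$

Since $\mathcal J_\varepsilon$ is nondecreasing in $\varepsilon$, the sequence $\mathcal J_{\varepsilon_k}(X^{(k)})$ is nonincreasing. We also use that $\mathcal J_\varepsilon$ is a shifted Moreau envelope:

$$\mathcal J_\varepsilon(X)=\frac{d\varepsilon}2+\min_L\Big\{\|L\|_*+\frac{\|X-L\|_F^2}{2\varepsilon}\Big\}.\tag{4}$$

The minimum is attained at $L=\mathcal S_\varepsilon(X)$, and $\nabla\mathcal J_\varepsilon(X)=(X-L)/\varepsilon$. The rank of $L$ is the *rank envelope*. It is the number of singular vector pairs needed to store the weight operator.

### 3.2 Limits When the Smoothing Parameter Stalls

Write $\bar\varepsilon=\lim_k\varepsilon_k$. The following fact is standard (Daubechies et al., 2010; Fornasier et al., 2011), and its proof is recalled in Appendix B.

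**Lemma 1 (Stalled Limits).** *If $\bar\varepsilon>0$, the iterates are bounded. Every accumulation point $\bar X$ minimizes $\mathcal J_{\bar\varepsilon}$ and satisfies $\bar\varepsilon\le\kappa\beta_r(\bar X)/d$. The same holds if $\beta_r/d$ is replaced, here and in (2), by any continuous nonnegative function.*

## 4 Error Rates of IRLS on Noisy Measurements

### 4.1 Preliminaries

**Assumption 1.** We have $\mathcal A(X)_\ell=\langle A_\ell,X\rangle$, where the matrices $A_\ell$ have independent standard normal entries. The noise $e\neq0$ is deterministic, with level $\nu=\|e\|_2/\sqrt m$. We let $d\to\infty$ with $r\ge1$ and

$$\frac dD\to\alpha\in(0,1],\qquad\gamma:=\frac m{dD}\to0,\qquad\delta^2:=\frac{rD}m\to0 .$$

Random noise independent of $\mathcal A$ is covered by conditioning. *With high probability* means with probability at least $1-d^{-n}$, for every fixed $n$ and all large $d$. Our events depend only on $\mathcal A$ and $e$, so each result holds simultaneously for all $X_\star$ of rank at most $r$ and all admissible weights. The constants $C,c>0$ depend only on $\alpha$ and on the fixed parameters of a statement. All $o(1)$ terms are bounded by deterministic null sequences.

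Put $N=\mathcal A^\dagger e$ and $X_\circ=X_\star+N$. Every feasible $X$ satisfies

$$\|X-X_\star\|_F^2=\|N\|_F^2+\|X-X_\circ\|_F^2,\tag{5}$$

and $\|N\|_F^2=(1+o(1))\nu^2\gamma$ with high probability. Thus $X_\circ$ is the ideal interpolator. For Gaussian noise, the minimax risk over all estimators is of order $\nu^2\delta^2$ (Candès and Plan, 2011). We therefore call a feasible $X$ *rate-optimal* if

$$\|X-X_\star\|_F^2\le\|N\|_F^2+C\nu^2\,\frac{rD}m .\tag{6}$$

Let $\mu_\alpha$ be the mean of $\sqrt\lambda$ under the Marchenko–Pastur law with ratio $\alpha$ and mean one. Define

$$\omega=\sqrt d+\sqrt D,\qquad\varepsilon_c=\frac{\nu\sqrt m\,\omega}{dD},\qquad\kappa_-=\frac{1+\sqrt\alpha}{\mu_\alpha},\qquad\kappa_+=(1+\sqrt\alpha)^2 .$$

This law is supported in $[0,\kappa_+]$, so $\kappa_+^{-1/2}<\mu_\alpha<1$ and $1<\kappa_-<\kappa_+$. For square matrices, $\mu_1=8/(3\pi)$, which gives $\kappa_-=3\pi/4$ and $\kappa_+=4$.

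### 4.2 Global Linear Convergence to a Rate-Optimal Interpolator

**Theorem 1 (Rate-Optimality for $\kappa>\kappa_+$).** *Let Assumption 1 hold and fix $\kappa>\kappa_+$. With high probability, the following statements hold for every $W^{(0)}$.*

1. *The iterate $X^{(k)}$ is rate-optimal for all $k\ge\frac C\gamma\log\frac{\varepsilon_0}{\delta\varepsilon_c}$.*
2. *Every accumulation point has at most $Cr$ singular values above $\bar\varepsilon$.*
3. *If the weights are harmonic-mean weights and $\varepsilon_j\le\gamma\,\sigma_r(X_\star)/\sqrt d$ for some $j$, then $X^{(k)}$ is rate-optimal for all $k\ge j+C\log\frac{\varepsilon_j}{\delta\varepsilon_c}$.*

The proof is given in Appendix A.2. It uses a potential that contracts by a factor $1-c\gamma$ per iteration until the noise floor is reached. In the setting of part 3, the factor is $1-c$.

The mechanism is as follows. The level $\varepsilon_c$ is asymptotically the spectral norm of $N$. Every feasible matrix needs a tail of at least about $d\varepsilon_c/\kappa_+$ to fit the noise. For $\kappa>\kappa_+$, the update (2) therefore keeps $\varepsilon_k$ above $\varepsilon_c$, and the noise stays in the quadratic part of $j_\varepsilon$.

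### 4.3 Exact Error Along the Smoothing Path

Below $\varepsilon_c$, a fixed fraction of the noise is fitted by a matrix of comparatively low rank, which is costly in Frobenius norm. We quantify this in the range

$$\delta^2=o(\gamma^{2/5}),\qquad\text{that is,}\qquad m\gg r^{5/7}d^{9/7}.\tag{7}$$

This is precisely the range in which $\gamma^{2/5}$ dominates the optimal order $\gamma+\delta^2$.

**Theorem 2 (Error of Smoothed Minimizers).** *Let Assumption 1 and (7) hold, and fix $\theta_0\in(0,1)$. With high probability, for all $\theta\in[0,\theta_0]$, every minimizer $X$ of $\mathcal J_{\theta\varepsilon_c}$ satisfies*

$$\|X-X_\star\|_F^2=(c_\alpha+o(1))\,(1-\theta)^{7/5}\,\nu^2\gamma^{2/5},\qquad c_\alpha=\frac47\left(\frac{15\pi\,\alpha^{3/4}}{8\sqrt2\,(1+\sqrt\alpha)^3}\right)^{2/5}.\tag{8}$$

*Moreover, $X$ has at least $c\,d\gamma^{3/5}$ singular values above $\theta\varepsilon_c$.*

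The proof is given in Appendix A.3. The case $\theta=0$ is nuclear norm minimization, and $c_1\approx0.440$. Uniformity in $\theta$ is needed because IRLS selects $\theta$ from the data.

### 4.4 Phase Transitions in the Smoothing Constant

**Theorem 3 (Sharpness of Both Thresholds).** *Let Assumption 1 and (7) hold, fix $\kappa>0$, and write $\bar\theta=\bar\varepsilon/\varepsilon_c$. With high probability, the following statements hold.*

1. *If $\kappa<\kappa_-$, then for every $W^{(0)}$,*
$$\frac\kappa{\kappa_+}-o(1)\le\bar\theta\le\theta_\kappa+o(1),\qquad\theta_\kappa:=\frac{\kappa/\kappa_+}{1+\kappa/\kappa_+-\kappa/\kappa_-}<1 .$$
2. *If $\kappa<\kappa_+$, then $\bar\theta=\kappa/\kappa_++o(1)$ for some $W^{(0)}$.*
3. *If $\kappa>\kappa_-$, then all iterates are rate-optimal for some $W^{(0)}$.*

*In cases 1 and 2, every accumulation point satisfies (8) with $\theta=\bar\theta$, and hence is not rate-optimal.*

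The proof is given in Appendix A.4. Since $\kappa_->1$, the published algorithm falls under case 1 for every aspect ratio. For square matrices, its $\bar\theta$ lies asymptotically between $1/4$ and $3\pi/(15\pi-16)\approx0.303$. Its squared error is therefore between 60% and 67% of that of (1).

Taking $\kappa=5$ changes the order of the error. For example, at $m\asymp r^{1/2}d^{3/2}$ the squared error drops from order $\nu^2(r/d)^{1/5}$ to order $\nu^2(r/d)^{1/2}$.

### 4.5 Other Smoothing Parameter Update Rules

Kümmerle et al. (2026) also compare (2) numerically with the rules that replace $\beta_r(X)/d$ by

$$T_2(X)=\Big(\frac1d\sum_{i>r}\sigma_i(X)^2\Big)^{1/2}\qquad\text{or}\qquad T_\infty(X)=\sigma_{r+1}(X).$$

Set $\kappa_2=\sqrt{\kappa_+}$ and $\kappa_\infty=\kappa_+/\kappa_-$. Both exceed one, and for square matrices they equal $2$ and $16/(3\pi)$.

**Theorem 4 (Thresholds for the Frobenius and Spectral Tails).** *Let Assumption 1 and (7) hold with $r$ fixed. Let $p\in\{2,\infty\}$, fix $\kappa>0$, and use the update $\varepsilon_k=\min(\varepsilon_{k-1},\kappa T_p(X^{(k)}))$. With high probability, the following statements hold.*

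1. *If $\kappa>\kappa_p$, then for every $W^{(0)}$, every accumulation point is rate-optimal and has at most $r$ singular values above $\bar\varepsilon$.*
2. *If $\kappa<\kappa_p$, then for some $W^{(0)}$, every accumulation point satisfies (8) with $\theta=\kappa/\kappa_p$.*

The proof is given in Appendix A.5.

## 5 Conclusion

On noisy data, the smoothing update of IRLS acts as a choice of regularization parameter. With the published constant, IRLS improves on nuclear norm minimization by a constant factor. With a constant above $(1+\sqrt\alpha)^2$, it is a rate-optimal interpolator whose limiting rank envelope is $O(r)$.

Several questions remain open. For $\kappa_-<\kappa<\kappa_+$, both outcomes occur, but the favorable initialization in our proof depends on $X_\star$, and we do not determine the outcome of the default initialization. Our results are asymptotic, and we have not measured the gain at moderate dimensions. Finally, the thresholds are derived for dense Gaussian measurements, and they may differ for rank-one measurements or matrix completion.

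## Appendix A Proofs of Main Results

### A.1 Preliminaries and General Proof Strategy

By homogeneity we take $\nu=1$. Throughout, $d$ is large, and $Z\in\mathbb R^{d\times D}$ and $g\in\mathbb R^m$ are independent and standard Gaussian. For a matrix $H$, put

$$a(H)=\frac{\omega\|H\|_*}{\sqrt m},\qquad s(H)=\frac{\|e-\mathcal A(H)\|_2}{\sqrt m},\qquad\rho(H)=\|H\|_F .$$

The definitions give

$$d\varepsilon_c^2=(\kappa_++o(1))\gamma,\qquad\frac{\sqrt m}\omega=\frac\gamma{\varepsilon_c}=(1+o(1))\frac{d\varepsilon_c}{\kappa_+},\qquad\frac{\sqrt r\,\omega}{\sqrt m}\le2\delta .\tag{9}$$

Mirsky's inequality $\|X_\star+H\|_*\ge\sum_i|\sigma_i(X_\star)-\sigma_i(H)|$ implies

$$\|H\|_*-2\sqrt r\|H\|_F\le\|X_\star+H\|_*-\|X_\star\|_*\le\|H\|_* .\tag{10}$$

**Lemma 2 (Standard Gaussian Estimates).** *With high probability, the following bounds hold.*

- **(G1)** *All $m$ singular values of $\mathcal A$ lie in $[\sqrt{dD}(1-2\sqrt\gamma),\sqrt{dD}(1+2\sqrt\gamma)]$.*
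- **(G2)** *$\|M\|_*=(1+o(1))\frac{d\varepsilon_c}{\kappa_-}\frac{\|M\|_F}{\sqrt\gamma}$ for all $M\in\operatorname{ran}\mathcal A^*$.*
- **(G3)** *$\|H\|_F\le\max\{2\|\mathcal A(H)\|_2/\sqrt m,\ 4a(H)\}$ for all $H$.*
- **(G4)** *$\big|\|\mathcal A(M)\|_2-\sqrt m\|M\|_F\big|\le2\omega\sqrt{\operatorname{rank}M}\,\|M\|_F$ for all $M$.*
- **(G5)** *$\|N\|_F^2=(1+o(1))\gamma$, $\ \|N\|_*=(1+o(1))d\varepsilon_c/\kappa_-$ and $\|N\|\le(1+o(1))\varepsilon_c$.*
- **(G6)** *$s(H)\ge1-(1+o(1))a(H)$ for all $H$.*

The proof is in Appendix B, and we work on this event from now on. We first bound $\varepsilon_k$ from below. Appendix A.2 then treats $\varepsilon>\varepsilon_c$ by a potential argument, and Appendix A.3 treats $\varepsilon<\varepsilon_c$ by Gaussian comparison.

**Lemma 3 (Tails of Feasible Matrices).** *Let $X$ be feasible, with best rank-$r$ approximation $X_r$. Then $\|X_r-X_\star\|_*\le23\delta\|X-X_\star\|_*$ and*

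$$\|X-X_\star\|_*\ge\beta_r(X)\ge(1-23\delta)\|X-X_\star\|_*\ge(1-o(1))\frac{d\varepsilon_c}{\kappa_+}.$$

*In particular, $y\neq0$, and every run of Algorithm 1 satisfies $\varepsilon_k\ge(\kappa/\kappa_+-o(1))\varepsilon_c$ for all $k$.*

*Proof.* Let $H=X-X_\star$. Since $s(H)=0$, (G6) gives $a(H)\ge1-o(1)$, and then (G3) gives $\|H\|_F\le4a(H)$. By the Eckart–Young theorem, $\|X_r-X_\star\|_F\le2\|H\|_F$. Hence

$$\|X_r-X_\star\|_*\le8\sqrt{2r}\,a(H)\le23\delta\|H\|_* .$$

The remaining claims follow from the optimality of $X_r$, the triangle inequality and (9). ∎

### A.2 Proof of Theorem 1 (Rate-Optimality)

Fix $b\in(0,1/2)$, on which the constants may depend, and put $\varepsilon_b=\varepsilon_c/(1-2b)$. By (G5), $\|N\|\le(1-b)\varepsilon$ for all $\varepsilon\ge\varepsilon_b$. Let $R=r/\gamma=\delta^2d$. For feasible $X$, define

$$L=\mathcal S_\varepsilon(X),\qquad H=L-X_\star,\qquad K=X-L-N,\qquad\Delta=X-X_\circ=H+K,$$

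and the potential

$$E_\varepsilon(X)=\mathcal J_\varepsilon(X)-\frac{d\varepsilon}2-\|X_\star\|_*-\frac{\|N\|_F^2}{2\varepsilon}+65R\varepsilon .$$

Testing (4) with $X_\star$ shows that $E_\varepsilon(X_\circ)\le65R\varepsilon$.

**Lemma 4 (Properties of the Potential).** *Let $\varepsilon\ge\varepsilon_b$, let $X$ be feasible, and write $E=E_\varepsilon(X)$.*

1. *$E\ge\frac b2\|H\|_*+\frac{\|K\|_F^2}{4\varepsilon}+R\varepsilon$.*
2. *$\|\Delta\|_*\le C(E+\sqrt{d\varepsilon E})$ and $\|H\|_F^2+\|\Delta\|_F^2\le\frac{C\varepsilon E}\gamma\big(1+\frac E{d\varepsilon}\big)$.*
3. *The function $\varepsilon\mapsto\varepsilon^{2/b}E_\varepsilon(X)$ is nondecreasing on $[\varepsilon_b,\infty)$.*
4. *If $X$ minimizes $\mathcal J_\varepsilon$, then $E\le65R\varepsilon$, $K=-PH$ and $\operatorname{rank}L\le Cr$.*

*Proof.* *Part 1.* Since $\Delta\in\ker\mathcal A$ is orthogonal to $N$, we have

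$$\|X-L\|_F^2=\|N\|_F^2-2\langle N,H\rangle+\|K\|_F^2 .\tag{11}$$

Combining (4), (10) and (11) with $\langle N,H\rangle\le(1-b)\varepsilon\|H\|_*$ yields

$$E\ge b\|H\|_*-2\sqrt r\|H\|_F+\frac{\|K\|_F^2}{2\varepsilon}+65R\varepsilon .$$

Because $\mathcal A(H)=-\mathcal A(K)$, (G1) and (G3) give

$$\|H\|_F\le\frac{4\|K\|_F}{\sqrt\gamma}+\frac{8\|H\|_*}{\sqrt{\gamma d}} .\tag{12}$$

Therefore

$$2\sqrt r\|H\|_F\le8\sqrt R\|K\|_F+16\delta\|H\|_*\le\frac{\|K\|_F^2}{4\varepsilon}+64R\varepsilon+\frac b2\|H\|_*,$$

which proves part 1.

*Part 2.* Insert part 1 into $\|\Delta\|_*\le\|H\|_*+\sqrt d\|K\|_F$, into (12), and into $\|\Delta\|_F\le\|H\|_F+\|K\|_F$.

*Part 3.* The derivative of $\mathcal J_\varepsilon(X)-d\varepsilon/2$ in $\varepsilon$ is $-\|X-L\|_F^2/(2\varepsilon^2)$. By (11) and part 1,

$$\partial_\varepsilon E=\frac{2\langle N,H\rangle-\|K\|_F^2}{2\varepsilon^2}+65R\ge-\frac1\varepsilon\Big(\|H\|_*+\frac{\|K\|_F^2}{2\varepsilon}\Big)\ge-\frac{2E}{b\varepsilon}.$$

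*Part 4.* Comparison with $X_\circ$ gives $E\le65R\varepsilon$, so $\|K\|_F\le C\sqrt R\,\varepsilon$. Optimality gives $X-L\in\operatorname{ran}\mathcal A^*$, so $K=PK=-PH$.

Let $n=\operatorname{rank}L$, and let $M=\sum_{i\le n}u_iv_i^\top$ be formed from the leading singular vectors of $X$. Then $\langle X-L,M\rangle=n\varepsilon$, and thus $\langle K,M\rangle\ge bn\varepsilon$. By (G1) and (G4), $\|PM\|_F\le2\sqrt{\gamma n}+8n/\sqrt d$. It follows that

$$bn\le\|K\|_F\|PM\|_F/\varepsilon\le C(\sqrt{rn}+\delta n),$$

and hence $n\le Cr$. ∎

Parts 1 and 4 adapt familiar arguments for the Lasso (Bickel et al., 2009; Negahban and Wainwright, 2011). Part 3 allows us to use them while $\varepsilon$ changes. Since $R\varepsilon_c^2/\gamma\le C\delta^2$, part 2 and (5) show that

$$\varepsilon_b\le\varepsilon\le C\varepsilon_c\ \text{ and }\ E_\varepsilon(X)\le CR\varepsilon_c\quad\Longrightarrow\quad X\text{ is rate-optimal}.\tag{13}$$

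*Proof of Theorem 1.* Choose $b$ with $(1-2b)^{-1}<\kappa/\kappa_+$. By Lemma 3, $\varepsilon_k\ge\varepsilon_b$ for all $k$. Part 2 of the theorem now follows from Lemma 1 and Lemma 4(4).

Put $E_k=E_{\varepsilon_k}(X^{(k)})$ and $V_k=\varepsilon_k^{2/b}E_k$. By Lemma 4(3) and (3),

$$V_{k+1}\le\varepsilon_k^{2/b}E_{\varepsilon_k}(X^{(k+1)})\le V_k .\tag{14}$$

*Step 1: An a priori bound.* Choose $\ell\le k$ with $\varepsilon_k=\varepsilon_\ell=\kappa\beta_r(X^{(\ell)})/d$. Then $\mathcal J_{\varepsilon_k}(X^{(k)})\le\mathcal J_{\varepsilon_\ell}(X^{(\ell)})\le\|X^{(\ell)}\|_*+d\varepsilon_k/2$. By Lemma 3, $\|X^{(\ell)}\|_*-\|X_\star\|_*\le2\beta_r(X^{(\ell)})$. Hence $E_k\le Cd\varepsilon_k$. With $H$, $K$ and $\Delta$ evaluated at $(X^{(k)},\varepsilon_k)$, Lemma 4(2) becomes

$$\|H\|_F^2+\|\Delta\|_F^2\le C\varepsilon_kE_k/\gamma .\tag{15}$$

*Step 2: Contraction.* Let $\hat k$ be the first index with $E_k<130R\varepsilon_k$. For $k<\hat k$, convexity gives

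$$\langle\nabla\mathcal J_{\varepsilon_k}(X^{(k)}),\Delta\rangle\ge E_k-E_{\varepsilon_k}(X_\circ)\ge E_k/2 .$$

Suppose that $\langle\Delta,W^{(k+1)}(\Delta)\rangle\le\Lambda E_k$. Applying (3) to $\Delta/(2\Lambda)$ and using (14), we obtain

$$V_{k+1}\le\Big(1-\frac1{8\Lambda}\Big)V_k .\tag{16}$$

By (15) and $W^{(k+1)}\preceq\varepsilon_k^{-1}\mathrm{Id}$, we may take $\Lambda=C/\gamma$. Moreover, $\delta^2d\,\varepsilon_c^{1+2/b}\le V_k\le Cd\,\varepsilon_k^{1+2/b}$ for all $k$. Thus $\hat k\le C\gamma^{-1}\log(\varepsilon_0/(\delta\varepsilon_c))$.

*Step 3: The noise floor.* At $k=\hat k$, Lemma 4(2) gives $\|\Delta\|_*\le C\delta d\varepsilon_{\hat k}$. Hence

$$d\varepsilon_{\hat k}\le\kappa\beta_r(X^{(\hat k)})\le\kappa\big(\|N\|_*+C\delta d\varepsilon_{\hat k}\big),$$

so $\varepsilon_{\hat k}\le C\varepsilon_c$ by (G5). For $k\ge\hat k$, (14) then gives $E_k\le CR\varepsilon_c$. By (13), this proves part 1.

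*Step 4: Harmonic-mean weights.* Let $\sigma_\star=\sigma_r(X_\star)>0$ and $k\ge j$. By Step 1 and the hypothesis of part 3,

$$\|H\|_F^2\le Cd\varepsilon_k^2/\gamma\le C\gamma\sigma_\star^2 .$$

Write all matrices in the singular bases of $X^{(k)}$, partitioned after the first $r$ rows and columns. By Weyl's inequality, $\sigma_r(L)$ and the least singular value of $(X_\star)_{11}=L_{11}-H_{11}$ are both at least $\sigma_\star/2$. As $X_\star$ has rank $r$, its Schur complement vanishes. Therefore

$$(X_\star)_{22}=H_{21}(X_\star)_{11}^{-1}H_{12},\qquad\|(X_\star)_{22}\|_F\le\|H\|_F^2/\sigma_\star .$$

Outside the $(2,2)$ block, the harmonic-mean weights are at most $4/\sigma_\star$. The block $L_{22}$ is diagonal, and its weighted squared norm is at most $\beta_r(L)\le\|H\|_*$. Padding blocks with zeros and splitting $\Delta=K+(H-H_{22})+L_{22}-(X_\star)_{22}$, we get

$$\langle\Delta,W^{(k+1)}(\Delta)\rangle\le4\Big(\frac{\|K\|_F^2}{\varepsilon_k}+\frac{4\|H\|_F^2}{\sigma_\star}+\|H\|_*+\frac{\|H\|_F^4}{\varepsilon_k\sigma_\star^2}\Big)\le CE_k .$$

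The last step uses Lemma 4(1), (15), $\varepsilon_k\le\gamma\sigma_\star$ and $\|H\|_F^2\le C\gamma\sigma_\star^2$. Thus (16) holds with $\Lambda=C$ for $j\le k<\hat k$. This gives $\hat k\le j+C\log(\varepsilon_j/(\delta\varepsilon_c))$ and proves part 3. ∎

### A.3 Proof of Theorem 2 (Error of Smoothed Minimizers)

For $\theta\in[0,\theta_0]$, define

$$t=t_\theta=\tfrac74c_\alpha\big((1-\theta)\gamma\big)^{2/5},\qquad\rho_\theta^2=\tfrac47(1-\theta)t=c_\alpha(1-\theta)^{7/5}\gamma^{2/5}.$$

Since $m\ge D$, we have $t\ge cd^{-2/5}$. Hence $\sqrt\gamma$, $(\log d)/\sqrt m$ and $d^{-3/5}$ are all $o(t)$. By (7), $\delta=o(\rho_\theta)$.

#### A.3.1 The Cost of Fitting Noise

**Lemma 5 (Thresholding at the Spectral Edge).** *Let $Y_\theta=\mathcal S_{(1-t)\omega}(Z)/\sqrt m$. With high probability, uniformly in $\theta\in[0,\theta_0]$,*

$$a(Y_\theta)=(1+o(1))(1-\theta),\qquad\rho(Y_\theta)=(1+o(1))\rho_\theta .$$

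*Proof.* Let $x_i=\sigma_i(Z)/\omega$. Let $f$ be the density of $\sqrt{\lambda D}/\omega$ when $\lambda$ follows the Marchenko–Pastur law with ratio $d/D$. The explicit form of that law gives, as $u\downarrow0$ and $d\to\infty$,

$$f(1-u)=(f_\alpha+o(1))\sqrt u,\qquad f_\alpha=\frac{2\sqrt2\,(1+\sqrt\alpha)}{\pi\alpha^{3/4}} .$$

Define quantiles by $\int_{\bar x_i}^1f=i/d$. Eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10) gives, for every fixed $\eta>0$ and with high probability, $|x_i-\bar x_i|\le i^{-1/3}d^{-2/3+\eta}$ for all $i\le d/2$. In particular, these deviations are at most $d^{-3/5}=o(t)$, and $x_i<1-t$ for $i>d/2$.

For $n=1,2$, the sum $\Sigma_n=\sum_i(x_i-1+t)_+^n$ therefore lies between the corresponding sums over $\bar x_i$ with $t$ replaced by $t\pm d^{-3/5}$. By monotonicity, each of these sums differs from $d$ times its integral against $f$ by at most $(2t)^n$. This is negligible because $dt^{3/2}\to\infty$. Evaluating $\int_0^t(t-u)^n\sqrt u\,du$ gives

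$$\Sigma_1=(1+o(1))\tfrac4{15}f_\alpha d\,t^{5/2},\qquad\Sigma_2=(1+o(1))\tfrac47t\,\Sigma_1 .$$

Finally, $a(Y_\theta)=\omega^2\Sigma_1/m$ and $\rho(Y_\theta)^2=\omega^2\Sigma_2/m$, while our choice of $t$ satisfies $\frac4{15}\kappa_+f_\alpha t^{5/2}=(1-\theta)\gamma$. ∎

We use the Gaussian min-max theorem in the following form (Thrampoulidis et al., 2014, Theorem II.1 and equation (21)). For compact sets $\mathcal H$, $\mathcal U$ and a continuous function $\psi$, let

$$\Phi=\min_{H\in\mathcal H}\max_{u\in\mathcal U}\ \langle u,\mathcal A(H)\rangle+\psi(H,u),$$

$$\Phi'=\min_{H\in\mathcal H}\max_{u\in\mathcal U}\ \|H\|_F\langle g,u\rangle-\|u\|_2\langle Z,H\rangle+\psi(H,u).$$

Then $\mathbb P(\Phi<z)\le2\,\mathbb P(\Phi'\le z)$ for all $z$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>z)\le2\,\mathbb P(\Phi'\ge z)$. Applying the latter at $z'>z$ and letting $z'\downarrow z$ gives $\mathbb P(\Phi>z)\le2\,\mathbb P(\Phi'>z)$.

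**Lemma 6 (Second-Order Cost of Fitting Noise).** *With high probability, the following statements hold for all $\theta\in[0,\theta_0]$.*

1. *Every $H$ with $a(H)\le2$ and $\rho(H)\le8$ satisfies*
$$s(H)+(1-t)a(H)\ge\sqrt{1+\rho(H)^2}-(1+o(1))\rho_\theta\,\rho(H)-o(t).$$
2. *There is a matrix $H_\theta$ with $s(H_\theta)\le\theta$ and $a(H_\theta)\le(1-\theta)(1+t)-\rho_\theta^2/2+o(t)$.*

*Proof.* Rounding $\theta$ down to a multiple of $1/d$ changes the bounds by $O(1/d)=o(t)$. By a union bound, it thus suffices to treat each $\theta$ separately with uniform estimates. With high probability, the conclusion of Lemma 5 holds and

$$\frac{\|\rho g-e\|_2}{\sqrt m}=\sqrt{1+\rho^2}+O\Big(\frac{\log d}{\sqrt m}\Big)\quad\text{for all }\rho\in[0,8].\tag{17}$$

Indeed, (17) follows from the concentration of $\|g\|_2$ and $\langle g,e\rangle$.

*Part 1.* Choose a deterministic $\zeta\to0$ such that Lemma 5 gives $\rho(Y_\theta)\le(1+\zeta)\rho_\theta$. Since $\|Z-\sqrt mY_\theta\|\le(1-t)\omega$,

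$$\frac{\langle Z,H\rangle}{\sqrt m}\le h(H):=(1-t)a(H)+(1+\zeta)\rho_\theta\,\rho(H).$$

Take $\mathcal H=\{a\le2,\ \rho\le8\}$, let $\mathcal U$ be the unit sphere, and set

$$\psi(H,u)=-\langle u,e\rangle+\sqrt m\Big(h(H)-\sqrt{1+\rho(H)^2}\Big).$$

By (17), $\Phi'>-C\log d$ with high probability. Hence $\Phi\ge-C\log d$ with high probability, which is the claim.

*Part 2.* For $\zeta'\in[0,1]$, put $\bar a=(1-\theta)(1+t)-\rho_\theta^2/2+\zeta't$. Take $\mathcal H=\{a\le\bar a\}$, let $\mathcal U$ be the unit ball, and set $\psi=-\langle u,e\rangle$. Then

$$\Phi=\sqrt m\min_{H\in\mathcal H}s(H),\qquad\Phi'=\min_{H\in\mathcal H}\big(\|\rho(H)g-e\|_2-\langle Z,H\rangle\big)_+ .$$

Test $\Phi'$ with $H=\bar aY_\theta/a(Y_\theta)=(1+o(1))Y_\theta$. Soft thresholding gives the identity $\langle Z,Y_\theta\rangle/\sqrt m=(1-t)a(Y_\theta)+\rho(Y_\theta)^2$. Therefore

$$\frac{\|\rho(H)g-e\|_2-\langle Z,H\rangle}{\sqrt m}=1+\frac{\rho_\theta^2}2-(1-t)\bar a-\rho_\theta^2+o(t)=\theta-\zeta't+o(t).$$

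The error term is uniform in $\zeta'$ and $\theta$. If $\zeta'\to0$ slowly enough, then $\Phi'\le\theta\sqrt m$ with high probability. The same bound follows for $\Phi$. ∎

#### A.3.2 Localization of the Minimizers

Let $X$ minimize $\mathcal J_\varepsilon$, where $\varepsilon=\theta\varepsilon_c$ and $\theta\ge0$ is now arbitrary. Put $L=\mathcal S_\varepsilon(X)$ and $H=L-X_\star$, and abbreviate $a=a(H)$, $s=s(H)$ and $\rho=\rho(H)$.

For $\theta>0$, minimizing (4) over feasible $X$ first shows that $X-L=\mathcal A^\dagger(e-\mathcal A(H))$ and that $H$ minimizes

$$\|X_\star+H\|_*+\frac1{2\varepsilon}\|\mathcal A^\dagger(e-\mathcal A(H))\|_F^2 .$$

Multiply by $\omega/\sqrt m$ and use (G1), (9) and (10). For every $H'$, this gives

$$a+(1-C\sqrt\gamma)\frac{s^2}{2\theta}\le a(H')+(1+C\sqrt\gamma)\frac{s(H')^2}{2\theta}+4\delta\rho .\tag{18}$$

For $\theta=0$, we have $s=0$, and (18) holds whenever $s(H')=0$. In that case, fractions with denominator $\theta$ are read as zero, here and below. In all cases, (G3) gives

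$$\rho\le\max(2+2s,\,4a).\tag{19}$$

**Lemma 7 (First-Order Localization).** *With high probability, the following holds for all $\theta\ge0$. If $\theta\le1$, then $s=\theta+o(1)$, $a=1-\theta+o(1)$, $\rho\le8$ and $s^2/(2\theta)\le2$. Moreover,*

$$\frac{\beta_r(X)}{d\varepsilon_c}\le\begin{cases}\dfrac{1-\theta}{\kappa_+}+\dfrac\theta{\kappa_-}+o(1),&\theta\le1,\\[2mm]\dfrac1{\kappa_-}+o(1)\,\theta,&\theta>1.\end{cases}\tag{20}$$

*Proof.* Suppose that $\theta\le1$. Take $H'=(1-\theta)H_0$, where $H_0$ comes from Lemma 6(2). Then $s(H')=\theta$, so the right side of (18) is at most $1-\theta/2+o(1)+4\delta\rho$. With (19), this gives

$$a+s^2/3\le1.1+8\delta(1+s+2a).$$

Hence $a,s\le2$ and $\rho\le8$, and then $s^2/(2\theta)\le2$. Now (18) can be written as

$$a+s+\frac{(s-\theta)^2}{2\theta}\le1+o(1).$$

Since $a+s\ge1-o(1)$ by (G6), the estimates for $s$ and $a$ follow.

Suppose that $\theta>1$, and take $H'=0$. Then (18) and (19) give

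$$(1-16\delta)a+(1-C\sqrt\gamma)\frac{s^2-1}{2\theta}\le o(1)(1+s).$$

Thus $s\le1+o(1)\theta$. If $s\ge1$, it follows that $a\le o(1)\theta$. If $s<1$, then $1-s-o(1)\le a\le(1-s^2)/2+o(1)$, which forces $s=1-o(1)$ and $a=o(1)$.

In both cases, (9), (G1) and (G2) yield

$$\beta_r(X)\le\|H\|_*+\|X-L\|_*=(1+o(1))\Big(\frac a{\kappa_+}+\frac s{\kappa_-}\Big)d\varepsilon_c .$$

This proves (20). ∎

*Proof of Theorem 2.* Let $\theta\le\theta_0$. Taking $H'=H_\theta$ in (18) and using Lemma 7, we obtain

$$a+\frac{s^2}{2\theta}\le(1-\theta)(1+t)+\frac\theta2-\frac{\rho_\theta^2}2+4\delta\rho+o(t).$$

On the other hand, $a\ge(1-t^2)a$ and $(s-(1+t)\theta)^2\ge0$ imply

$$a+\frac{s^2}{2\theta}\ge(1+t)\big(s+(1-t)a\big)-\frac\theta2(1+t)^2 .$$

Combining these two inequalities with Lemma 6(1) gives

$$(1+t)\Big(\sqrt{1+\rho^2}-1-(1+o(1))\rho_\theta\rho\Big)+\frac{\rho_\theta^2}2\le4\delta\rho+o(t).$$

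For $\rho\le8$, we have $\sqrt{1+\rho^2}-1\ge\rho^2/10$. Since $t\asymp\rho_\theta^2$ and $\delta=o(\rho_\theta)$, this shows that $\rho=O(\rho_\theta)$. Expanding the square root now gives $(\rho-\rho_\theta)^2=o(\rho_\theta^2)$.

Finally, $X-X_\star=H+(X-L)$ and $\|X-L\|_F\le C\sqrt\gamma=o(\rho_\theta)$. This proves (8). For the rank envelope, we use $a\ge c$ and $r=\delta^2\gamma d$ to get

$$\operatorname{rank}L\ge\frac{\|H\|_*^2}{\|H\|_F^2}-r=\frac{ma^2}{\omega^2\rho^2}-r\ge c\,d\gamma^{3/5}.\qquad∎$$

### A.4 Proof of Theorem 3 (Sharpness of Both Thresholds)

Lemma 3 gives $\bar\theta\ge\kappa/\kappa_+-o(1)$ for every run, so Lemma 1 applies.

*Part 1.* An accumulation point $\bar X$ minimizes $\mathcal J_{\bar\varepsilon}$ and satisfies $\bar\theta\le\kappa\beta_r(\bar X)/(d\varepsilon_c)$. Since $\kappa<\kappa_-$, the second line of (20) rules out $\bar\theta>1$. The first line gives

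$$\bar\theta\le\kappa\Big(\frac{1-\bar\theta}{\kappa_+}+\frac{\bar\theta}{\kappa_-}\Big)+o(1),$$

which is $\bar\theta\le\theta_\kappa+o(1)$.

*Part 2.* Choose $W^{(0)}$ such that $X^{(0)}$ solves (1). By (20) with $\theta=0$, we have $\bar\varepsilon\le\varepsilon_0\le(\kappa/\kappa_++o(1))\varepsilon_c$.

In both parts, $\bar\theta$ stays below a constant smaller than one, so Theorem 2 applies to $\bar X$.

*Part 3.* Choose $b$ with $(1-2b)^{-1}<\kappa/\kappa_-$, and choose $W^{(0)}$ such that $X^{(0)}=X_\circ$. Then $E_0\le65R\varepsilon_0$. Lemma 3 and (G5) give $\varepsilon_0=(\kappa/\kappa_-+o(1))\varepsilon_c>\varepsilon_b$.

Suppose inductively that $\varepsilon_k\ge\varepsilon_b$. Lemma 4(3) and (3), applied up to step $k$, give

$$E_{\varepsilon_k}(X^{(k+1)})\le E_k\le(\varepsilon_0/\varepsilon_b)^{2/b}E_0\le CR\varepsilon_c ,$$

where $C$ does not depend on $k$. By Lemma 4(2), $\|X^{(k+1)}-X_\circ\|_*\le C\delta d\varepsilon_c$. Since $\beta_r$ is 1-Lipschitz in the nuclear norm,

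$$\kappa\beta_r(X^{(k+1)})/d\ge\varepsilon_0-C\delta\varepsilon_c\ge\varepsilon_b .$$

This closes the induction, and (13) shows that every iterate is rate-optimal. ∎

### A.5 Proof of Theorem 4 (Frobenius and Spectral Tails)

*Step 1: The smallest feasible tail.* We claim that

$$\inf_{X\text{ feasible}}T_p(X)=(1+o(1))\,\varepsilon_c/\kappa_p .\tag{21}$$

For feasible $X$, we have $\|N\|_F^2=\langle N,X-X_r\rangle+\langle N,X_r-X_\star\rangle$. By Lemma 3, (G5) and $\beta_r\le dT_p$, the second term is at most $C\delta d\varepsilon_cT_p(X)$. The first term is at most $\sqrt d\|N\|_FT_2(X)$, and also at most $\|N\|_*T_\infty(X)$. With (G5) and (9), this gives the lower bound in (21).

For $p=2$, the upper bound follows from $T_2(X_\circ)\le\|N\|_F/\sqrt d$. For $p=\infty$, we use $T_\infty(X_\star+H)\le\|H\|$. Norm duality and (G2) give

$$\min_{PH=N}\|H\|=\max_{0\ne M\in\operatorname{ran}\mathcal A^*}\frac{\langle N,M\rangle}{\|M\|_*}\le(1+o(1))\frac{\gamma\kappa_-}{d\varepsilon_c}=(1+o(1))\frac{\varepsilon_c}{\kappa_\infty}.$$

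This proves (21). Starting the algorithm at a matrix that attains the upper bound gives $\bar\varepsilon=(\kappa/\kappa_p+o(1))\varepsilon_c$. Part 2 follows from Lemma 1 and Theorem 2.

*Step 2: The case $\kappa>\kappa_p$.* By (21), $\bar\varepsilon\ge\varepsilon_b$ for some fixed $b$. Let $\bar X$ be an accumulation point, and use the notation of Appendix A.2. By Lemmas 1 and 4, $H$ has bounded rank, $\|H\|_F\le C\bar\varepsilon/\gamma$, and

$$\gamma L+(\bar X-L)=\gamma X_\star+N+(\gamma H-PH).$$

For matrices $M$ of bounded rank, (G1) and (G4) give $\|PM\|_F^2=(1+o(1))\gamma\|M\|_F^2$. Polarization against rank-one matrices then yields $\|\gamma H-PH\|=o(\gamma)\|H\|_F=o(\bar\varepsilon)$.

The $(r+1)$st singular value of $\gamma L+(\bar X-L)$ is at least $\min(\sigma_{r+1}(\bar X),\bar\varepsilon)$. By Weyl's inequality, it is at most $\|N\|+o(\bar\varepsilon)<\bar\varepsilon$. Hence

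$$\sigma_{r+1}(\bar X)\le\|N\|+o(\bar\varepsilon)<\bar\varepsilon .$$

This bounds the rank envelope by $r$. Lemma 1 gives $\bar\varepsilon\le\kappa T_p(\bar X)\le\kappa\sigma_{r+1}(\bar X)$, so $\bar\varepsilon\le C\varepsilon_c$. Rate-optimality follows from Lemma 4(4) and (13). ∎

## Appendix B Complementary Proofs

### B.1 Proof of Lemma 1 (Stalled Limits)

The iterates are bounded because $\|X^{(k)}\|_*\le\mathcal J_{\varepsilon_0}(X^{(0)})$. Let $G_k=(\mathrm{Id}-P)\nabla\mathcal J_{\varepsilon_k}(X^{(k)})$. Taking $\Delta=\varepsilon_kG_k$ in (3) shows that the objective decreases by at least $\bar\varepsilon\|G_k\|_F^2/2$ in step $k$. Hence $G_k\to0$.

The gradient is jointly continuous in $(X,\varepsilon)$ for $\varepsilon>0$. So $\nabla\mathcal J_{\bar\varepsilon}(\bar X)$ is orthogonal to $\ker\mathcal A$, and $\bar X$ is a minimizer by convexity. The bound on $\bar\varepsilon$ follows by passing to the limit in (2) along a subsequence. ∎

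### B.2 Proof of Lemma 2 (Standard Gaussian Estimates)

Let $G$ be a standard Gaussian matrix, $\mathcal U$ a compact subset of the unit sphere, and $\mathcal V$ a compact set of Euclidean radius $\varrho$. Write $w$ for the Gaussian width. Gordon's (1985) inequalities and Gaussian concentration give, with probability at least $1-2\exp(-z^2/2)$,

$$\Big|\max_{v\in\mathcal V}\langle Gu,v\rangle-w(\mathcal V)\Big|\le\varrho\,(w(\mathcal U)+z)\quad\text{for all }u\in\mathcal U .$$

First take $G=\mathcal A^*$, let $\mathcal U$ be the unit sphere of $\mathbb R^m$, and set $z=\sqrt m-1$. Choosing the Frobenius unit ball as $\mathcal V$ gives (G1). The spectral unit ball has $\varrho=\sqrt d$, and by the Marchenko–Pastur theorem its width is $\mathbb E\|Z\|_*=(1+o(1))d\omega/\kappa_-$. Since $\sqrt{dm}=o(d\omega)$, this choice together with (G1) gives (G2).

Next take $G=\mathcal A$, let $\mathcal V$ be the unit ball of $\mathbb R^m$, and recall that $\mathbb E\|Z\|\le\omega$. The set $\{\|H\|_F=1,\ a(H)\le1/4\}$ has width at most $\sqrt m/4$, so $z=\sqrt m/5$ gives (G3). The unit-norm matrices of rank at most $n$ have width at most $\omega\sqrt n$. Taking $z=\omega\sqrt n-1$ and a union bound over $n$ gives (G4).

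The first two claims of (G5) follow from (G1) and (G2). By rotational invariance, $N/\|N\|_F$ is distributed as $Z/\|Z\|_F$, and $\mathcal A^*e/\sqrt m$ is distributed as $Z$. With high probability, $\|Z\|\le\omega+\log d$ and $\|Z\|_F=(1+o(1))\sqrt{dD}$. This gives the last claim of (G5). It also gives (G6), because

$$m\,s(H)\ge\langle e,e-\mathcal A(H)\rangle\ge m-\|\mathcal A^*e\|\,\|H\|_* .\qquad∎$$
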